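# Worst-case forecast bias from omitted edges in block-restricted vector autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

A large vector autoregression (VAR) can be made tractable by dividing the series into blocks and forecasting each block from its own past, as the NIRVAR estimator does. The known bound on the resulting squared bias is quadratic in the omitted coefficients and diverges at the unit root. We determine how far it can be improved for a stationary VAR(1), a given block, and one-step forecasts in the large-sample limit.

For undirected networks with uncorrelated homoskedastic noise, we find the worst case exactly, for every spectral radius, number of fitted lags, and set of singular values of the omitted coefficients. With one lag, the block's share of the known bound is attained. Each pair of lags applies an explicit Möbius map to every term of that bound, and a union of three-vertex paths is extremal for all lag orders at once.

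For directed networks whose coefficient matrix is a contraction, we find the worst case up to absolute constants, given at least two lags and omitted singular values of at most half the norm bound. With unlimited lags, as the unit root is approached, a small omitted singular value $s$ has a worst-case cost of order $s$ in an undirected network. The order is $s^{2/3}$ in a directed network whose self-loops carry a fixed share of the weight, and the cost is unbounded without self-loops.

## 1 Introduction

Large panels of time series are often divided into groups that are then forecast separately. In a VAR, this sets every coefficient between two groups to zero, which lowers the estimation variance and introduces bias. The Network Informed Restricted VAR (NIRVAR) of Martin et al. (2024) chooses the groups by spectral clustering of the sample covariance matrix and then fits the remaining coefficients by least squares.

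Proposition 5.4 of that paper controls the limiting squared bias through the sum of the squared omitted coefficients, multiplied by the largest eigenvalue of the covariance matrix. For an undirected network with unit noise covariance and spectral radius $\rho$, this eigenvalue is $1/(1-\rho^2)$. The bound therefore diverges as $\rho\uparrow1$, which is the regime where the simulations in their Section S3.10 recover the groups best. It is natural to ask whether the divergence is real, and how much of it can be removed by fitting more lags within each block.

This paper answers both questions by finding the worst network. The worst-case bias of a block is a sum of costs, one for each singular value $s$ of the matrix of coefficients that the block omits. Table 1 lists these costs when $p$ lags are fitted.

| Network | Worst-case cost of $s$ | Sharpness | $p=\infty$, $\rho\uparrow1$, small $s$ |
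|---|---|---|---|
| Undirected | $F_p(s,\rho)$, defined in (3) | Exact | $\sim\sqrt2\,s$ |
| Positive semi-definite | $\min\{\frac{s^2}{1-\rho^2},\max(s,\frac1p)\}$ | Up to constants | $\asymp s$ |
| Directed, self-loop share $a$ | $\min\{\frac{s^2}{1-\rho^2},\max(\frac{s^2}{a},(\frac{s^2}{a})^{1/3},\frac1p)\}$ | Up to constants | $\asymp(s^2/a)^{1/3}$ |
| Directed | $\frac{s^2}{1-\rho^2}$ | Exact | $\infty$ |

*Table 1: The noise covariance is the identity and the coefficient matrix has spectral norm at most $\rho<1$. The two middle rows assume $p\ge2$ and $s\le\rho/2$, and $0<a\le1/2$.*

The first row is the main result. It solves an extremal problem over networks of arbitrary size, in which the block and the remaining series feed back into each other. The proof shows that two lags compensate exactly for this feedback. A sign property of the Kalman weights then reduces what remains to Jensen's inequality.

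Section 2 recalls the bound to be improved, and Section 3 sets up the extremal problem. Section 4 solves it and treats correlated noise and generalised least squares. Section 5 applies the results to stochastic block models (SBMs), and Section 6 discusses their limits. All proofs are given in the supplementary material.

### 1.1 Related literature

The closest result is the bound of Martin et al. (2024) described above. Guðmundsson and Brownlees (2021) and Martin et al. (2026) give guarantees for recovering the groups in such models. Our concern is the forecast loss that remains once the groups are fixed.

This loss is a form of Granger causality from the rest of the panel to the block (Geweke, 1982). For Gaussian processes, Granger causality is equivalent to transfer entropy (Barnett et al., 2009), and for a given model it can be computed from a Riccati equation (Barnett and Seth, 2015). Novelli et al. (2020) expand pairwise transfer entropy in network motifs. Sun et al. (2015) compute it for directed chains, loops and trees, and our directed path example is of their type.

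Chevillon et al. (2018) and Schennach (2018) show that a component of a large network can have long memory. Kozdoba et al. (2019) approximate Kalman filters with finitely many lags, and Rashidinejad et al. (2020) discuss how such approximations deteriorate when the filter forgets slowly.

Several of our ingredients are classical. The linear dependence on $s$ for a single random walk observed with noise goes back to Muth (1960). Averaging past residuals is a form of intercept correction (Clements and Hendry, 1996). Kantorovich-type inequalities are standard in comparisons of least-squares estimators (Bloomfield and Watson, 1975). To our knowledge, the exact worst case over undirected networks and the matching bounds for directed networks are new.

## 2 Background and notation

Let $X_t\in\mathbb R^N$ be the stationary solution of
$$X_t=\Phi X_{t-1}+\epsilon_t,$$
where the $\epsilon_t$ are independent and identically distributed, with mean zero and non-singular covariance $\Sigma$. Write $\Gamma=\operatorname{var}(X_t)$. In the NIRVAR model, $\Phi$ is a weighted adjacency matrix with arbitrary fixed weights. We condition on the graph, so that $\Phi$ is deterministic.

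Fix a partition $\mathcal C_1,\dots,\mathcal C_K$ of the vertices and a finite lag order $p$. As the sample length grows, the restricted least-squares estimator converges to the block-diagonal matrices $\Psi_1,\dots,\Psi_p$ that minimise $\mathbb E(x'\Omega x)$, where
$$x=\Phi X_{t-1}-\sum_{j=1}^p\Psi_jX_{t-j}.$$
Here $\Omega=I$ for ordinary least squares (OLS) and $\Omega=\Sigma^{-1}$ for generalised least squares (GLS). The limiting squared bias is $\mathbb E\|x\|^2$ at the minimiser, written $\mathrm{Bias}^2_{p,\mathrm{OLS}}$ or $\mathrm{Bias}^2_{p,\mathrm{GLS}}$.

Let $\gamma_0$ collect the entries of $\Phi$ that lie between blocks. The bias bound in Proposition 5.4 of Martin et al. (2024) reads
$$\mathrm{Bias}^2_{1,\mathrm{GLS}}\le\kappa(\Sigma)\,\lambda_1(\Gamma)\,\|\gamma_0\|^2. \tag{1}$$

### 2.1 Notation

The largest eigenvalue and the condition number of a positive definite matrix are $\lambda_1(\cdot)$ and $\kappa(\cdot)$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. The order $\preceq$ is the positive semi-definite order, and $\asymp$ means equality up to absolute constant factors. Unless stated otherwise, $p\in\{1,2,\dots,\infty\}$, with $1/\infty=0$.

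## 3 Model

Fix a block $\mathcal C$. Let $Y_t$ contain its series and $Z_t$ the others, so that
$$\begin{pmatrix}Y_t\\Z_t\end{pmatrix}=\begin{pmatrix}\Phi_{11}&B\\\Phi_{21}&D\end{pmatrix}\begin{pmatrix}Y_{t-1}\\Z_{t-1}\end{pmatrix}+\begin{pmatrix}e_t\\f_t\end{pmatrix},\qquad\Sigma_{11}=\operatorname{var}(e_t).$$
We call $B$ the omitted matrix of the block.

**Definition 3.1 (Block bias).** Let $V_p$ be the error covariance of the best linear forecast of $Y_t$ from $Y_{t-1},\dots,Y_{t-p}$, with $V_\infty=\lim_pV_p$. The block bias is $b_p(\mathcal C)=\operatorname{tr}(V_p-\Sigma_{11})$.

The OLS problem separates over blocks, so $\mathrm{Bias}^2_{p,\mathrm{OLS}}=\sum_kb_p(\mathcal C_k)$. For Gaussian noise the best forecast is linear. A lower bound on $b_\infty$ then applies to every forecaster that uses only the block's own history, even one that knows $\Phi$.

**Definition 3.2 (Network classes).** For $0<\rho<1$ and $0\le a\le1/2$, define the following classes of square matrices of arbitrary size:
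$$\mathcal U(\rho)=\{\Phi:\Phi=\Phi',\ \|\Phi\|\le\rho\},\qquad\mathcal D(\rho,a)=\{\rho(aI+(1-a)W):\|W\|\le1\}.$$

The parameter $a$ is the share of the weight reserved for self-loops. The class $\mathcal D(\rho,0)$ contains every matrix of norm at most $\rho$. The symmetric members of $\mathcal D(\rho,1/2)$ are the positive semi-definite members of $\mathcal U(\rho)$. A doubly stochastic $W$ gives a network autoregression of the form studied by Zhu et al. (2017).

**Definition 3.3 (Worst-case bias).** Let $\Sigma=I$. For a class $\mathcal M$ and positive numbers $\mathbf s=(s_1,\dots,s_r)$, let $b_p^*(\mathcal M,\mathbf s)$ be the supremum of $b_p(\mathcal C)$ over all $\Phi\in\mathcal M$ and all blocks whose omitted matrix has non-zero singular values $\mathbf s$.

If $\Sigma=\sigma^2I$, every bias is multiplied by $\sigma^2$. For $\Sigma=I$ and either class, the share of (1) that belongs to one block is
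$$b_1(\mathcal C)\le\lambda_1(\Gamma)\|B\|_F^2\le\sum_{i=1}^r\frac{s_i^2}{1-\rho^2}. \tag{2}$$

## 4 Worst-case bias

### 4.1 Undirected networks

For $0<s\le\rho<1$, put $d=\rho^2-s^2$ and define
$$T(x)=s^2(1+d)+\frac{d^2x}{1+x},\qquad F_p(s,\rho)=T^{\lfloor p/2\rfloor}\!\left(\frac{s^2}{1-\rho^2}\right), \tag{3}$$
where $T^n$ is the $n$-fold iterate. Thus $F_1=s^2/(1-\rho^2)$ and $F_2=F_3=s^2/(1-\rho^2+s^2)$. The limit $F_\infty$ is the positive root of
$$x^2+(1+d)(1-\rho^2)x=(1+d)s^2.$$
We set $F_p(0,\rho)=0$.

**Proposition 4.1.** *Let $0<s_i\le\rho<1$ for all $i$. For every $p$,*
$$b_p^*(\mathcal U(\rho),\mathbf s)=\sum_{i=1}^rF_p(s_i,\rho).$$
*The supremum is attained, for all $p$ simultaneously, by the direct sum of the paths*
$$\begin{pmatrix}0&s_i&0\\s_i&0&\sqrt{\rho^2-s_i^2}\\0&\sqrt{\rho^2-s_i^2}&0\end{pmatrix},\qquad i=1,\dots,r,$$
*where $\mathcal C$ consists of the first vertex of each path. Under the same constraints, this network also maximises $\log\det V_p$, and the maximum is $\sum_i\log\{1+F_p(s_i,\rho)\}$.*

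The bound (2) therefore cannot be improved for one lag, and (3) gives the exact improvement for every other lag order. For example, let $\rho=0.999$ and $s=0.1$. The worst-case bias is $5.00$, $0.83$, $0.46$, $0.26$ and $0.14$ for $p=1,2,4,8$ and $\infty$, respectively. For $p=\infty$, the last assertion gives the largest possible value of Geweke's measure of causality into the block.

Upper bounds add over the blocks of a partition. When $K=2$, the two omitted matrices are transposes of each other, so the worst total bias lies between $\sum_iF_p(s_i,\rho)$ and twice that value.

To describe the size of $F_p$, define
$$G_p(s,\rho)=\min\left\{\frac{s^2}{1-\rho^2},\ \max\left(s,\frac1p\right)\right\}.$$

**Proposition 4.2.** *Let $p\ge2$ and $0<s\le\rho<1$. The function $F_p$ is non-decreasing in each argument, and $G_p/4\le F_p\le5G_p$. With $\chi=s\sqrt{2-s^2}$,*
$$\sup_{s\le\rho<1}F_p(s,\rho)=\chi\coth\bigl(\lfloor p/2\rfloor\operatorname{artanh}\chi\bigr),$$
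*where the right-hand side equals $\chi$ for $p=\infty$.*

In particular, every stationary undirected network with $\Sigma=\sigma^2I$ satisfies
$$b_\infty(\mathcal C)\le\sqrt2\,\sigma^2\|B\|_*, \tag{4}$$
and the constant $\sqrt2$ is optimal. Since $\|B\|_*\le\sum_{i,j}|B_{ij}|$, the loss is controlled by the total weight of the cut edges, whatever the size or persistence of the network. Proposition 4.2 also shows that the quadratic bound (2) has the right worst-case order for all $p$ when every $s_i\le1-\rho^2$.

### 4.2 Directed networks

For $a>0$, define
$$H_p(s,\rho,a)=\min\left\{\frac{s^2}{1-\rho^2},\ \max\left(\frac{s^2}{a},\Bigl(\frac{s^2}{a}\Bigr)^{1/3},\frac1p\right)\right\}.$$

**Proposition 4.3.** *Let $0<\rho<1$.*

*(i) If $0<s_i\le\rho$ for all $i$, then $b_p^*(\mathcal D(\rho,0),\mathbf s)=\sum_is_i^2/(1-\rho^2)$ for every $p$.*

*(ii) There is an absolute constant $c>0$ such that, for $0<a\le1/2$, $p\ge2$ and $0<s_i\le\rho/2$,*
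$$c\sum_{i=1}^rH_p(s_i,\rho,a)\le b_p^*(\mathcal D(\rho,a),\mathbf s)\le9\sum_{i=1}^rH_p(s_i,\rho,a).$$

*Both lower bounds hold even if the weights are required to be non-negative.*

By part (i), no number of lags improves (2) over general directed networks. By part (ii), self-loops give a bound that is uniform in $\rho$, but they do not restore (4). Within the class $\mathcal D(\rho,1/2)$, dropping symmetry raises the limiting worst-case cost from order $s$ to order $s^{2/3}$. In the example responsible, shocks travel around a long directed cycle, and the block receives a weighted sum over an arc of length about $s^{-2/3}$.

### 4.3 Correlated noise

The exact formula uses $\Sigma\propto I$. The upper bounds keep their order for any noise covariance, and they carry over to GLS.

**Proposition 4.4.** *Let $\Sigma$ be positive definite with $\kappa=\kappa(\Sigma)$, and let $s_1,\dots,s_r$ be the non-zero singular values of $B$.*

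*(i) For $p\ge2$,*
$$b_p(\mathcal C)\le\begin{cases}14\,\lambda_1(\Sigma)\sum_iG_p(s_i,\rho)&\text{if }\Phi\in\mathcal U(\rho),\\[2pt]9\,\lambda_1(\Sigma)\sum_iH_p(s_i,\rho,a)&\text{if }\Phi\in\mathcal D(\rho,a),\ a>0.\end{cases}$$

*(ii) For every stationary model, partition and finite $p$,*
$$\mathrm{Bias}^2_{p,\mathrm{GLS}}\le\frac{(1+\kappa)^2}{4\kappa}\,\mathrm{Bias}^2_{p,\mathrm{OLS}}.$$
*The factor $\kappa$ in (1) can thus be replaced by $(1+\kappa)^2/(4\kappa)$. For every $\kappa>1$, the resulting bound is attained by a bivariate model with $\gamma_0\ne0$.*

## 5 Applications

### 5.1 Misclassified vertices

The extremal paths of Proposition 4.1 have a negative eigenvalue. The same order of bias occurs in the simplest assortative model.

**Proposition 5.1.** *Let $\Sigma=I$ and $\Phi=\rho ww'$, where $\|w\|=1$ and $0<\rho<1$. Suppose that $\alpha=\sum_{i\in\mathcal C}w_i^2\in(0,1/2]$. Then $B$ has the single non-zero singular value $s=\rho\sqrt{\alpha(1-\alpha)}$, and for $p\ge2$,*
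$$G_p(s,\rho)/8\le b_p(\mathcal C)\le5G_p(s,\rho).$$
*As $\rho\uparrow1$, $b_1(\mathcal C)\to1-\alpha$ and $b_\infty(\mathcal C)\to(\sqrt{4\alpha-3\alpha^2}-\alpha)/2$.*

Direct sums of this example, together with Propositions 4.1 and 4.2, give the second row of Table 1.

Consider an SBM whose communities are disconnected cliques of size $n$, with self-loops and constant weights $\rho/n$. Suppose that a block consists of whole communities together with a fraction $\alpha\le1/2$ of one more. Its bias is the one in Proposition 5.1. In the unit-root limit, even unlimited lags therefore leave a cost of order $\sqrt\alpha$.

For a single misclassified vertex, the omitted coefficients in its row have squared sum below $1/n$. Its one-lag bias nevertheless tends to $1-1/n$, which is almost the whole noise variance.

### 5.2 Networks with few persistent directions

An SBM typically has only a few large eigenvalues. Persistence then affects only that many terms of the bound.

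**Proposition 5.2.** *Let $\Sigma=I$, $\Phi\in\mathcal U(\rho)$ and $p\ge2$. Suppose that at most $K_0$ eigenvalues of $\Phi$ exceed $\tau\in[0,1)$ in absolute value. If $s_1\ge s_2\ge\cdots$ are the singular values of $B$, then*
$$\|B\|_F^2\le b_p(\mathcal C)\le\frac{\|B\|_F^2}{1-\tau^2}+\sum_{i\le K_0}F_p(s_i,\rho).$$

Martin et al. (2026) study $\Phi=\rho A/\|A\|$, where $A$ is the adjacency matrix of an undirected SBM with $K$ communities. Their Assumption 3.2 requires balanced communities, a connectivity matrix of full rank, and degrees of order at least $\log N$. Under it, their Lemma 3.4 shows that all but $K$ eigenvalues of $A/\|A\|$ are $o(1)$ with high probability.

On that event, let $\Sigma=I$ and $2\le p<\infty$. Since $F_p\le F_2\le1$, every partition into $K$ blocks satisfies
$$\|\gamma_0\|^2\le\mathrm{Bias}^2_{p,\mathrm{OLS}}\le\{1+o(1)\}\|\gamma_0\|^2+K^2,$$
uniformly in $\rho<1$.

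## 6 Discussion

The bias bound of Martin et al. (2024) is the best possible for a block fitted with one lag under uncorrelated homoskedastic noise. Over general directed networks it remains so for every lag order. Symmetry or self-loops allow further lags to reduce the bias near the unit root, and Table 1 gives the extent of the reduction.

The results concern a fixed partition and the large-sample limit. They do not address the estimation variance of the extra lags, or the effect of choosing the partition from the same data. The worst case for positive semi-definite networks and for directed networks with self-loops is determined only up to constants. The directed lower bounds also use networks whose size grows as $\rho\uparrow1$ or $s\downarrow0$, so sharper bounds may hold for fixed $N$.

## References

Barnett, L., Barrett, A. B. and Seth, A. K. (2009) Granger causality and transfer entropy are equivalent for Gaussian variables. *Physical Review Letters*, **103**, 238701.

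Barnett, L. and Seth, A. K. (2015) Granger causality for state-space models. *Physical Review E*, **91**, 040101.

Bloomfield, P. and Watson, G. S. (1975) The inefficiency of least squares. *Biometrika*, **62**, 121–128.

Brockwell, P. J. and Davis, R. A. (1991) *Time Series: Theory and Methods*, 2nd edn. Springer.

Chevillon, G., Hecq, A. and Laurent, S. (2018) Generating univariate fractional integration within a large VAR(1). *Journal of Econometrics*, **204**, 54–65.

Clements, M. P. and Hendry, D. F. (1996) Intercept corrections and structural change. *Journal of Applied Econometrics*, **11**, 475–494.

Geweke, J. (1982) Measurement of linear dependence and feedback between multiple time series. *Journal of the American Statistical Association*, **77**, 304–313.

Guðmundsson, G. S. and Brownlees, C. (2021) Detecting groups in large vector autoregressions. *Journal of Econometrics*, **225**, 2–26.

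Kozdoba, M., Marecek, J., Tchrakian, T. and Mannor, S. (2019) On-line learning of linear dynamical systems: exponential forgetting in Kalman filters. arXiv:1809.05870.

Martin, B., Agterberg, J., Cucuringu, M., Luati, A. and Sanna Passino, F. (2026) Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.

Martin, B., Sanna Passino, F., Cucuringu, M. and Luati, A. (2024) NIRVAR: Network Informed Restricted Vector Autoregression. arXiv:2407.13314.

Muth, J. F. (1960) Optimal properties of exponentially weighted forecasts. *Journal of the American Statistical Association*, **55**, 299–306.

Novelli, L., Atay, F. M., Jost, J. and Lizier, J. T. (2020) Deriving pairwise transfer entropy from network structure and motifs. arXiv:1911.02931.

Rashidinejad, P., Jiao, J. and Russell, S. (2020) SLIP: learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899.

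Schennach, S. M. (2018) Long memory via networking. *Econometrica*, **86**, 2221–2248.

Sun, J., Taylor, D. and Bollt, E. M. (2015) Causal network inference by optimal causation entropy. *SIAM Journal on Applied Dynamical Systems*, **14**, 73–106.

Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017) Network vector autoregression. *Annals of Statistics*, **45**, 1096–1123.

---

# SUPPLEMENTARY MATERIAL

## S1 Theory

### S1.1 Preliminary results

All quantities depend only on second moments, so we take the noise to be Gaussian. For $\Sigma=I$, block biases add over direct sums of networks, and each class in Definition 3.2 is closed under direct sums. It therefore suffices to prove the lower bounds for $r=1$.

Upper bounds are proved one direction at a time. For a unit vector $u$, write $B'u=sv$ with $s\ge0$ and $\|v\|=1$. The smallest mean squared error of a linear forecast of $u'Y_t$ from $p$ lags of $Y$ is $u'V_pu$. We bound $u'(V_p-\Sigma_{11})u$ in terms of $s$, and then sum over an orthonormal basis of left singular vectors of $B$.

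Define
$$U_t=u'(Y_t-\Phi_{11}Y_{t-1})=u'e_t+s\,v'Z_{t-1}. \tag{S.1}$$
If $\|\Phi\|\le\rho$, forecasting $U_t$ by zero gives
$$u'(V_p-\Sigma_{11})u\le s^2\lambda_1(\Gamma)\le\frac{\lambda_1(\Sigma)s^2}{1-\rho^2}. \tag{S.2}$$
This proves (2), and shows that directions with $s=0$ contribute nothing.

The first lemma removes the feedback from the block into the rest of the network.

**Lemma S1.** *Let $\Phi\in\mathcal U(\rho)$ and $\Sigma=I$. Then*
$$V_1=I+B(I-D^2-B'B)^{-1}B'.$$
*For finite $p\ge2$, $V_p$ is the error covariance of the best forecast of $\tilde Y_t$ from its previous $p-2$ values, in the stationary model*
$$\tilde Z_t=D\tilde Z_{t-1}+f_t,\qquad\tilde Y_t=e_t+B\tilde Z_{t-1}.$$

*Proof.* Since $\Gamma^{-1}=I-\Phi^2$, the precision matrix of $Z_0$ given $Y_0$ is $I-D^2-B'B$. This gives $V_1$.

The density of $(X_0,X_1)$ is proportional to $\exp(-\|x_0\|^2/2-\|x_1\|^2/2+x_0'\Phi x_1)$. Given $(Y_0,Y_1)$, the pair $(Z_0,Z_1)$ therefore has precision matrix
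$$\begin{pmatrix}I&-D\\-D&I\end{pmatrix}.$$
Hence $\tilde Z_1:=Z_1-\mathbb E(Z_1\mid Y_0,Y_1)$ has covariance $(I-D^2)^{-1}$, which is the stationary covariance of $\tilde Z$.

For $t\ge2$, define $\tilde Z_t$ and $\tilde Y_t$ by the recursions in the statement, using the noise of the original model. These processes are stationary and independent of $(Y_0,Y_1)$. For $t\ge2$,
$$Z_t-\tilde Z_t=B'Y_{t-1}+D(Z_{t-1}-\tilde Z_{t-1}),\qquad Y_t-\tilde Y_t=\Phi_{11}Y_{t-1}+B(Z_{t-1}-\tilde Z_{t-1}).$$
By induction, $Y_t-\tilde Y_t$ is a linear function of $Y_0,\dots,Y_{t-1}$. Thus $(Y_0,\dots,Y_{p-1})$ and $(Y_0,Y_1,\tilde Y_2,\dots,\tilde Y_{p-1})$ have the same linear span, and
$$V_p=\operatorname{var}(Y_p\mid Y_0,\dots,Y_{p-1})=\operatorname{var}(\tilde Y_p\mid\tilde Y_2,\dots,\tilde Y_{p-1}).\qquad\square$$

Next consider a scalar model with parameters $0\le d<1$ and $q>0$. Let $\zeta_t$ be a stationary AR(1) process with coefficient $d$ and innovation variance $q$, and let $\xi_t$ be $\zeta_t$ plus independent unit white noise. By the Kalman recursions (Brockwell and Davis, 1991, Section 12.2), the best forecast $\sum_{j=1}^nw_j\xi_{t-j}$ of $\xi_t$ has mean squared error $1+P_n$, where
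$$P_0=\frac q{1-d^2},\qquad P_{n+1}=q+d^2k_n,\qquad k_n=\frac{P_n}{1+P_n}. \tag{S.3}$$
The sequence $P_n$ is non-increasing, and its limit satisfies
$$P_\infty^2+(1-d^2-q)P_\infty=q. \tag{S.4}$$

For finite $n$, put $c_0=1$ and $c_j=-w_j$ for $j\ge1$, with $w_j=0$ for $j>n$. Define
$$h_l=\sum_{j\ge0}c_jc_{j+l},\qquad R(y)=h_0+2\sum_{l\ge1}h_ly^l.$$
Applying the filter $(c_j)$ to a process with autocovariances $y^{|l|}$ gives variance $R(y)$. In particular,
$$1+P_n=h_0+P_0R(d). \tag{S.5}$$

**Lemma S2.** *(a) For finite $n$, the function $\varphi(x)=xR(1-1/x)$ is concave and non-decreasing on $[1,\infty)$.*

*(b) If $P_0\le1$, then for $0\le n\le\infty$,*
$$\frac12\min\left\{P_0,\max\left(\sqrt q,\frac1{n+1}\right)\right\}\le P_n\le\sqrt q+\frac1{n+1}.$$

*Proof.* (a) For $n\ge1$, the forecast from $n$ observations is $dk_{n-1}$ times the latest observation, plus $d(1-k_{n-1})$ times the forecast of that observation from the preceding $n-1$. By induction, the weights are non-negative, have sum at most one, and equal
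$$w_j=dk_{n-j}\prod_{l=1}^{j-1}d(1-k_{n-l}),\qquad1\le j\le n.$$
Therefore $w_{j+1}=w_j\,dk_{n-j-1}/P_{n-j}$ for $j<n$. For every $m$ we have $d(1-d)k_m\le d(1-d)P_0\le q$, which says that $dk_m\le P_{m+1}$. Hence the weights are non-increasing.

It follows that, for $l\ge1$,
$$h_l=-w_l+\sum_{j\ge1}w_jw_{j+l}\le-w_l\Bigl(1-\sum_{j\ge1}w_j\Bigr)\le0.$$
So $R$ is concave on $[0,1]$. With $y=1-1/x$, this gives $\varphi''(x)=R''(y)/x^3\le0$ and
$$\varphi'(x)=R(y)+(1-y)R'(y)\ge R(1)=\Bigl(\sum_jc_j\Bigr)^2\ge0.$$

(b) Equation (S.4) can be written as $P_\infty^2/q+P_\infty/P_0=1+P_\infty$. One of the two terms on the left is at least $1/2$, so $P_n\ge P_\infty\ge\min(P_0,\sqrt q)/2$. Since $P_0\le1$, the same equation gives $P_\infty\le\sqrt q$.

Next, $P_{n+1}=(1-d^2)P_0+d^2k_n\ge k_n$. Thus $1/P_n\le n+1/P_0$, and $P_n\ge\min\{P_0,1/(n+1)\}/2$. This completes the lower bound.

Finally, $P_n\le P_\infty+1/(n+1)$ holds for $n=0$. It passes from $n$ to $n+1$ because $x\mapsto x/(1+x)$ is increasing, is subadditive, and maps $1/(n+1)$ to $1/(n+2)$. $\square$

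### S1.2 Proof of Proposition 4.1

Take the scalar model with $d=\rho^2-s^2$ and $q=s^2(1+d)$. Then $P_0=s^2/(1-d)=F_2$, and comparing (S.3) with (3) gives
$$F_p(s,\rho)=P_n,\qquad n=\lfloor p/2\rfloor-1,\quad p\ge2. \tag{S.6}$$

*Upper bound.* We show that every unit vector $u$ satisfies
$$u'V_pu\le1+F_p(\|B'u\|,\rho). \tag{S.7}$$
The cases $p=1$ and $B'u=0$ follow from (S.2), and $p=\infty$ follows by taking limits. So let $2\le p<\infty$ and $B'u=sv$ with $s>0$.

The lower right block of $\Phi^2\preceq\rho^2I$ gives $D^2+B'B\preceq\rho^2I$. Since $B'B\succeq B'uu'B=s^2vv'$, we have $I-D^2\succeq(1-\rho^2)I+s^2vv'$. Inverting,
$$v'(I-D^2)^{-1}v\le\frac1{1-\rho^2+s^2}=\frac1{1-d}. \tag{S.8}$$

Let $\nu$ be the spectral probability measure of $D^2$ at the vector $v$. It is supported in $[0,\rho^2]$, and in the model of Lemma S1,
$$\operatorname{cov}(v'\tilde Z_t,v'\tilde Z_{t-2l})=\int\frac{y^{|l|}}{1-y}\,\nu(dy).$$
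Forecast $u'\tilde Y_t$ by $\sum_{j=1}^nw_ju'\tilde Y_{t-2j}$, with the weights of the scalar model and $n$ as in (S.6). This uses $2n\le p-2$ lags. The processes $e$ and $\tilde Z$ are independent, so Lemma S1 gives
$$u'V_pu\le h_0+s^2\int\frac{R(y)}{1-y}\,\nu(dy)=h_0+s^2\int\varphi\Bigl(\frac1{1-y}\Bigr)\nu(dy).$$
By Lemma S2(a), Jensen's inequality and (S.8), the right-hand side is at most
$$h_0+s^2\varphi\Bigl(\frac1{1-d}\Bigr)=h_0+P_0R(d)=1+P_n.$$
This proves (S.7). Summing over a basis of left singular vectors bounds the trace. Hadamard's inequality in the same basis bounds the determinant.

*Attainment.* The three-vertex path has eigenvalues $0$ and $\pm\rho$. Its omitted matrix is $B=sv'$ with $v=(1,0)'$, and $D^2=dI$ and $v'Dv=0$. Since $(I-D^2-B'B)v=(1-\rho^2)v$, Lemma S1 gives $V_1=1+F_1$.

The autocovariance of $B\tilde Z_t$ vanishes at odd lags and equals $s^2d^{|l|}/(1-d)$ at lag $2l$. The even and odd subsequences of $\tilde Y$ are therefore independent copies of the scalar model. Exactly $n$ of the lags $1,\dots,p-2$ are even, so $V_p=1+P_n=1+F_p$. For a direct sum of paths, $V_p$ is diagonal, and both bounds are attained. $\square$

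### S1.3 Proof of Proposition 4.2

In (S.6), we have $s\le\sqrt q\le\sqrt2\,s$ and $p/3\le n+1\le p$. Moreover, $P_0=F_1/(1+F_1)$ lies between $\min(F_1,1)/2$ and $\min(F_1,1)$. Lemma S2(b) and $P_n\le P_0$ now give
$$G_p/4\le F_p\le(3+\sqrt2)G_p\le5G_p.$$

For monotonicity, start the iteration at $F_2\le1$, which is increasing in both $s$ and $\rho$. All later iterates lie in $[0,1]$. The map $T$ is increasing in $x$ and in $\rho$. For $x\le1$ and fixed $\rho$,
$$\frac{\partial T(x)}{\partial(s^2)}=1+d-s^2-\frac{2dx}{1+x}\ge1-s^2\ge0.$$
Induction shows that $F_p$ is non-decreasing in each argument.

The supremum over $\rho$ is thus the limit as $\rho\uparrow1$. In that limit, $F_2\to1=\chi\coth(\operatorname{artanh}\chi)$ and $T(x)\to(\chi^2+x)/(1+x)$. By the addition formula for $\coth$, the limiting map sends $\chi\coth z$ to $\chi\coth(z+\operatorname{artanh}\chi)$. This proves the formula for finite $p$. The quadratic equation for $F_\infty$ gives $F_\infty\to\chi$. $\square$

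### S1.4 Proof of Proposition 4.3

**Upper bounds.** The upper bound in (i) is (2). For (ii), we allow any $\Sigma$ and any $s>0$, and write $\lambda=\lambda_1(\Sigma)$.

Since $a\le1/2$, we have $\|\Phi-aI\|\le a(1-\rho)+\rho(1-a)\le1-a$. Expanding $(\Phi-aI)(\Phi-aI)'\preceq(1-a)^2I$ gives
$$a(I-\Phi)(I-\Phi)'\preceq(1-a)(I-\Phi\Phi').$$
Now $X_t-X_{t-1}=\epsilon_t-\sum_{j\ge0}\Phi^j(I-\Phi)\epsilon_{t-1-j}$, so a telescoping sum yields
$$\operatorname{var}(X_t-X_{t-1})\preceq\lambda\Bigl\{I+\frac{1-a}a\sum_{j\ge0}\Phi^j(I-\Phi\Phi')(\Phi')^j\Bigr\}=\frac\lambda aI.$$

For $1\le n\le p-1$, forecast $U_t$ in (S.1) by the mean of $U_{t-1},\dots,U_{t-n}$. The error is $u'e_t+Q$, where
$$Q=-\frac1n\sum_{j=1}^nu'e_{t-j}+\frac sn\sum_{j=1}^nv'(Z_{t-1}-Z_{t-1-j})$$
is independent of $e_t$. Each term $v'(Z_{t-1}-Z_{t-1-j})$ has standard deviation at most $n\sqrt{\lambda/a}$. Therefore
$$u'(V_p-\Sigma_{11})u\le\mathbb EQ^2\le2\lambda\Bigl(\frac1n+\frac{s^2n^2}a\Bigr).$$

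Put $x=\max\{(s^2/a)^{1/3},1/p\}$. If $x\ge1/2$, the choice $n=1$ gives at most $6\lambda\max(x,s^2/a)$. If $x<1/2$, take $n=\lfloor1/(2x)\rfloor$. Then $1/(4x)\le n\le p/2$, and the bound is at most $9\lambda x$. Together with (S.2), this gives $u'(V_p-\Sigma_{11})u\le9\lambda H_p$.

**Lower bounds.** Let $\Sigma=I$ and $\beta=s/\{\rho(1-a)\}\le1$. The function $H_p$ is the largest of
$$\min(F_1,s^2/a),\qquad\min\{F_1,(s^2/a)^{1/3}\},\qquad\min(F_1,1/p). \tag{S.9}$$
We give one network for each term.

In the first two networks, the block is a single vertex, $\Phi_{11}=\rho a$, $\Phi_{21}=0$ and $B=sv'$. Then $Z$ is independent of $e$, and $Y$ has the same innovations as $U_t=Y_t-\rho aY_{t-1}$. Kolmogorov's formula for the innovation variance (Brockwell and Davis, 1991, Section 5.8) gives
$$\log(1+b_\infty)=\frac1{2\pi}\int_{-\pi}^\pi\log\{1+s^2g(\omega)\}\,d\omega,\qquad g(\omega)=\|v'(\mathrm e^{\mathrm i\omega}I-D)^{-1}\|^2. \tag{S.10}$$
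Also, $b_p\ge b_\infty$ for every $p$.

*A directed path.* Take vertices $0,\dots,\ell$ and $\mathcal C=\{0\}$. Let $W_{01}=\beta$ and $W_{j,j+1}=1$ for $1\le j<\ell$, with all other entries zero. Then $\|W\|\le1$ and
$$g(\omega)=\sum_{j=1}^\ell\frac{\{\rho(1-a)\}^{2j-2}}{|\mathrm e^{\mathrm i\omega}-\rho a|^{2j}}\ge\sum_{j=1}^\ell\frac{\{\rho(1-a)\}^{2j-2}}{(1+\rho a)^{2j}}.$$
As $\ell\to\infty$, the last sum tends to
$$\frac1{(1+\rho a)^2-\rho^2(1-a)^2}\ge\frac1{1-\rho^2+4a}.$$
By (S.10), $b_p^*\ge s^2/(1-\rho^2+4a)$. For $a=0$, this proves (i). For $a>0$, it is at least one fifth of the first term in (S.9).

*A directed cycle.* If $1-\rho\ge a$ or $s^2\ge a$, the first term in (S.9) is at least the second. We may therefore assume $1-\rho<a$ and $s^2<a$, so that $\rho>1/2$ and $\beta\le4s$. Set
$$x=\max\left\{\Bigl(\frac{1-\rho}a\Bigr)^{1/2},\Bigl(\frac{s^2}a\Bigr)^{1/3}\right\}<1,\qquad L=\lfloor1/x\rfloor,\qquad\eta=\frac a{L^2},\qquad\ell=\lceil\pi/\eta\rceil.$$
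These choices satisfy
$$L\ge\frac1{2x},\qquad1-\rho\le\eta\le\frac1L,\qquad s^2L\le\eta,\qquad L\le\ell\le\frac5\eta.$$

Let $S$ be the cyclic shift on $\ell$ vertices. Let $v$ equal $L^{-1/2}$ on $L$ consecutive vertices and zero elsewhere. The matrix
$$W=\begin{pmatrix}0&\beta v'\\0&\sqrt{1-\beta^2}\,S\end{pmatrix}$$
has norm at most one. The resulting $D$ has an orthonormal basis of Fourier eigenvectors $\phi_\theta$, indexed by the multiples $\theta$ of $2\pi/\ell$ modulo $2\pi$. Its eigenvalues are
$$\mu_\theta=\rho\bigl\{a+(1-a)\sqrt{1-\beta^2}\,\mathrm e^{\mathrm i\theta}\bigr\}.$$
A second-order expansion of the Bernoulli characteristic function about the mean gives $|a+(1-a)\mathrm e^{\mathrm i\theta}-\mathrm e^{\mathrm i(1-a)\theta}|\le a\theta^2/2$. Hence
$$|\mathrm e^{\mathrm i\omega}-\mu_\theta|\le|\omega-(1-a)\theta|+a\theta^2/2+(1-\rho)+\beta^2.$$

For $|\omega|\le1/L$, choose a Fourier frequency $\theta$ within $\pi/\ell\le\eta$ of $\omega/(1-a)$. Then $|\theta|\le3/L$, and the last display is at most $\eta+9\eta/2+\eta+16\eta\le23\eta$. Since $|\theta|\le\pi/L$, we also have
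$$|v'\phi_\theta|^2=\frac{\sin^2(L\theta/2)}{\ell L\sin^2(\theta/2)}\ge\frac{4L}{\pi^2\ell},$$
with the ratio read as $L/\ell$ at $\theta=0$. Keeping only this term of $g(\omega)=\sum_\theta|v'\phi_\theta|^2/|\mathrm e^{\mathrm i\omega}-\mu_\theta|^2$ gives
$$g(\omega)\ge10^{-4}L/\eta\qquad\text{for }|\omega|\le1/L.$$

We now use (S.10), $s^2L\le\eta$, and $\log(1+z)\ge z/2$ on $[0,1]$:
$$b_\infty\ge\frac1{\pi L}\log\Bigl(1+\frac{10^{-4}s^2L}\eta\Bigr)\ge\frac{10^{-4}}{2\pi}\,\frac{s^2L^2}a\ge\frac{10^{-4}}{8\pi}\min\left\{\frac{s^2}{1-\rho},\Bigl(\frac{s^2}a\Bigr)^{1/3}\right\}.$$
Since $s^2/(1-\rho)\ge F_1$, this covers the second term in (S.9).

*A rank-one network.* As $s\le\rho/2$, there is $\alpha\in(0,1/2]$ with $s=\rho\sqrt{\alpha(1-\alpha)}$. Let $w=(\sqrt\alpha,\sqrt{1-\alpha})'$ and $\mathcal C=\{1\}$. The matrix $\rho ww'$ belongs to $\mathcal D(\rho,a)$ because $\|ww'-aI\|\le1-a$. Proposition 5.1, whose proof does not use the present result, gives $b_p\ge\min(F_1,1/p)/8$. This covers the third term. All three networks have non-negative weights. $\square$

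### S1.5 Proof of Proposition 4.4

(i) The directed case was proved in Section S1.4. Let $\Phi\in\mathcal U(\rho)$ and $\lambda=\lambda_1(\Sigma)$. Replacing $\Sigma$ by $\lambda I$ can only increase the covariance of a linear filter of the noise. Hence
$$\operatorname{var}(X_t-X_{t-2j})\preceq2\lambda(I-\Phi^{2j})(I-\Phi^2)^{-1}\preceq2j\lambda I.$$

Put $x=\max(s,1/p)$. If $x\ge1/3$, the forecast $u'Y_{t-2}$ has mean squared error at most $2\lambda\le6\lambda x$.

Otherwise, let $n=\lfloor1/(3x)\rfloor\ge1/(6x)$, and forecast $U_t$ by the mean of $U_{t-2},U_{t-4},\dots,U_{t-2n}$. This uses $2n+1\le3n\le p$ lags. Decomposing the error as in Section S1.4 gives
$$u'(V_p-\Sigma_{11})u\le2\lambda/n+4\lambda s^2n\le14\lambda x.$$
Combining this with (S.2) proves the claim.

(ii) Equip square-integrable random vectors with the inner product $\langle x,y\rangle=\mathbb E(x'y)$ and its norm $|\cdot|$. Let $m$ and $M$ be the smallest and largest eigenvalues of $\Omega=\Sigma^{-1}$. From $(\Omega-mI)(MI-\Omega)\succeq0$ we obtain the Kantorovich inequality
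$$(m+M)\langle\Omega x,x\rangle\ge|\Omega x|^2+mM|x|^2\ge2\sqrt{mM}\,|\Omega x|\,|x|.$$
Let $x$ and $x_0$ be the GLS and OLS error vectors defined in Section 2. The GLS normal equations give $\langle\Omega x,x\rangle=\langle\Omega x,x_0\rangle\le|\Omega x|\,|x_0|$. Therefore $|x|^2\le(1+\kappa)^2|x_0|^2/(4\kappa)$. The first inequality in (S.2) holds for every stationary model, and gives $|x_0|^2\le\lambda_1(\Gamma)\|\gamma_0\|^2$.

For equality, take two singleton blocks, $p=1$, and
$$\Sigma=I+(\kappa-1)ww',\qquad w=(\sqrt\kappa,1)'/\sqrt{1+\kappa}.$$
Let $\Phi$ be the lower triangular Cholesky factor of $I-\Sigma/(2\kappa)$. Then $\|\Phi\|<1$, $\Gamma=2\kappa I$, and $\|\gamma_0\|^2=\Phi_{21}^2>0$.

Since $\Gamma$ is a multiple of the identity, GLS minimises $z'\Sigma^{-1}z$ separately for each column $z$ of $\Phi-\Psi_1$. The second column is then zero, and the first is $\Phi_{21}(\Sigma_{12}/\Sigma_{22},1)'$. Here $\Sigma_{12}/\Sigma_{22}=(\kappa-1)/(2\sqrt\kappa)$, so
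$$\mathrm{Bias}^2_{1,\mathrm{GLS}}=\Bigl\{1+\frac{(\kappa-1)^2}{4\kappa}\Bigr\}\lambda_1(\Gamma)\|\gamma_0\|^2=\frac{(1+\kappa)^2}{4\kappa}\lambda_1(\Gamma)\|\gamma_0\|^2.\qquad\square$$

### S1.6 Proof of Proposition 5.1

Let $u$ and $v$ be the normalised restrictions of $w$ to $\mathcal C$ and to its complement. Then $B=suv'$ and $D=dvv'$, where now $d=\rho(1-\alpha)$. In Lemma S1, $u'\tilde Y_t$ is the scalar model with this $d$ and $q=s^2$. The components of $\tilde Y_t$ orthogonal to $u$ are independent white noise. Thus $b_p=P_{p-2}$ for $p\ge2$.

Since $\alpha\le1/2$,
$$s^2\le1-d^2=1-\rho^2+\rho^2\alpha(2-\alpha)\le1-\rho^2+3s^2.$$
Hence $\min(F_1,1)/4\le P_0\le1$, and Lemma S2(b) gives $b_p\ge G_p/8$. The upper bound follows from Propositions 4.1 and 4.2.

As $\rho\uparrow1$, we have $s^2\to\alpha(1-\alpha)$ and $1-d^2-s^2\to\alpha$. Lemma S1 gives $b_1=s^2/(1-d^2-s^2)\to1-\alpha$. By (S.4), $b_\infty$ tends to the positive root of $x^2+\alpha x=\alpha(1-\alpha)$. $\square$

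### S1.7 Proof of Proposition 5.2

Given the whole past of $Y$ up to time $t-1$ and of $Z$ up to time $t-2$, the forecast error of $Y_t$ is $e_t+Bf_{t-1}$. Conditioning on less information cannot reduce the error, so $V_p\succeq I+BB'$. This is the lower bound.

By Cauchy interlacing, at most $K_0$ eigenvalues of $D$ exceed $\tau$ in absolute value. Let $\Pi$ project onto the span of their eigenvectors, and let $\mathcal R$ be the column space of $B\Pi$, so that $\dim\mathcal R\le K_0$. For a unit vector $u\perp\mathcal R$ we have $\Pi B'u=0$. Forecasting $u'\tilde Y_t$ by zero in Lemma S1 then gives
$$u'V_pu-1\le u'B(I-D^2)^{-1}B'u\le\frac{\|B'u\|^2}{1-\tau^2}.$$
The sum over an orthonormal basis of $\mathcal R^\perp$ is at most $\|B\|_F^2/(1-\tau^2)$.

In $\mathcal R$, choose an orthonormal eigenbasis $u_1,u_2,\dots$ of the compression of $BB'$, ordered by decreasing eigenvalue. Interlacing gives $\|B'u_i\|\le s_i$. By (S.7) and Proposition 4.2, $u_i'V_pu_i-1\le F_p(s_i,\rho)$. Adding the two contributions proves the upper bound. $\square$
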